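# Cascaded DIN: Error Floor Versus Graph-Independent Rate for Stationary Methods in Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the decentralized inexact Newton algorithm (DIN) of Ghalkha et al., each device broadcasts one model-sized vector per round. Its authors left open whether the models converge to the minimizer. For smooth, strongly convex losses and the usual initialization, we show that they can do so only when all local losses share a minimizer. DIN has an error floor, but with suitable tuning it converges at a rate that does not depend on the graph. We ask how good this trade-off can be. We consider stationary methods, which act on quadratic losses as time-invariant linear filters, use local Hessians freely, and broadcast $p$ vectors per round. Suppose that such a method converges with asymptotic rate $e^{-1/T}$ on every graph and has relative error floor $\varepsilon$ on graphs of condition number at most $\chi$. For loss condition number $\kappa\ge2$, $\chi\ge9$ and $\varepsilon\le2^{-12}$, we prove that the best $T\ge2$ is, up to universal constants,
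$$1+\sqrt{\kappa\chi}\,\big(\varepsilon^{-1/(4p)}-1\big).$$
A cascade of DIN stages with local proximal steps attains this order for every $p$. For $p=1$, DIN itself attains it if the losses are quadratic or $\varepsilon\le(\chi/\kappa)^2$.

**INDEX TERMS** Decentralized optimization, second-order methods, steady-state bias, lower bounds, rational approximation.

## I. INTRODUCTION

Devices that train a common model without a server pay for every vector they transmit. Second-order methods promise fewer rounds, but Hessians are too large to send. DIN [1] avoids sending them. It estimates the network's Newton direction with one primal-dual step per round, and each device broadcasts only its estimate. The analysis in [1] concerns these directions and leaves the convergence of the models open.

We start from a conserved quantity in DIN. It shows that DIN is a momentum method for a penalized problem, so the optimality gap stalls at a floor. In exchange, DIN can be tuned to approach its limit equally fast on every graph. This matters when data or membership change and the network has to settle again.

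This raises a question. *If a fixed update rule must converge at a prescribed rate on every graph, how low can its floor be, and what does each additional vector per round buy?* We answer it, up to universal constants, for rules that are linear on quadratic losses.

### A. RELATED WORKS

#### 1) FIRST-ORDER METHODS

Decentralized gradient descent (DGD) with a constant step has a graph-independent rate and a bias proportional to the step [2], [3]. Momentum improves the rate quadratically [4]. The communication complexity of the underlying penalized problem is known up to logarithms [5]. Combined with Lemma 2 below, the rate in [4] already gives the order of our upper bound for $p=1$. These works fix the algorithm or the penalty, so they do not limit what a different steady state could achieve.

Exact methods have no floor, and their optimal complexity is $\Theta(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds [6], [7]. Their rates deteriorate with the graph. Time-invariant linear descriptions of exact methods have been used to classify them and to find their best rates [8], [9], [10]. We use a similar description, and also allow the coefficients to depend on the local Hessian.

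For averaging, cascades of consensus filters are known to reduce the steady-state error [11], [12]. Our upper bound combines this idea with the method of multipliers [13], whose accelerated form was used for decentralized optimization in [14].

#### 2) SECOND-ORDER METHODS

Network Newton [15] solves a penalized problem by design. DIN applies Prox-PDA [16] to the Newton subproblem, following the server-based FedNew [17], and was intended to be exact. We know of no earlier lower bound relating floor, rate and message size for a general class of first- or second-order methods.

### B. CONTRIBUTIONS AND OUTLINE

All results concern twice continuously differentiable, smooth and strongly convex losses.

- We identify the limit of DIN. We prove global convergence at rate $e^{-1/T}$ on every graph under an explicit tuning, provided $T\ge16\kappa$, or $T\ge2$ and the losses are quadratic.
- We construct a cascade that broadcasts $p$ vectors and has floor at most $(16\sqrt{\kappa\chi}/T)^{4p}$. An accelerated version covers small $T$.
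- Our main result is a lower bound for all stationary methods, for $\kappa\ge2$ and $\chi\ge9$. For floors $\varepsilon\le2^{-12}$, it matches the cascade up to a universal factor in $T$, for every $p$.

**TABLE 1.** Time constant $T\ge2$ needed for floor $\varepsilon\le2^{-12}$, with $\kappa\ge2$ and $\chi\ge9$.

| Method | Vectors per round | Time constant |
|---|---|---|
| DGD (Section V) | 1 | $\Omega(\kappa\chi\,\varepsilon^{-1/2})$ |
| DIN, if $\varepsilon\le(\chi/\kappa)^2$ | 1 | $O(\sqrt{\kappa\chi}\,\varepsilon^{-1/4})$ |
| Cascaded DIN | $p$ | $O(1+\sqrt{\kappa\chi}(\varepsilon^{-1/(4p)}-1))$ |
| Every stationary method | $p$ | $\Omega(1+\sqrt{\kappa\chi}(\varepsilon^{-1/(4p)}-1))$ |

Section II states the problem, Section III derives the algorithm, and Section IV gives the results. Section V evaluates an example in closed form. The proofs are in Appendices A–E.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

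A connected undirected graph $\mathcal G$ links $N\ge2$ devices. Device $i$ has neighbors $\mathcal N_i$, degree $\delta_i$, and a $C^2$ loss $f_i:\mathbb R^n\to\mathbb R$ with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. Put $\kappa=L/\mu$. The devices seek the solution $x^\star$ of
$$\text{(P1)}\qquad\min_x\ f(x)=\frac1N\sum_{i=1}^Nf_i(x).$$

Bold symbols stack local vectors. We write $F(\boldsymbol x)=\sum_if_i(x_i)$ and $\bar x=\frac1N\sum_ix_i$, and $\boldsymbol x^\star$ stacks $N$ copies of $x^\star$. As in [1], $A$ and $D$ are the extended incidence and degree matrices, $L_-=A^TA$, and $L_+=2D-L_-$. Both Laplacians lie between $0$ and $2\delta_{\max}I$.

Let $\sigma_2$ be the smallest positive eigenvalue of $L_-$. The condition number of the graph and the heterogeneity of the losses are
$$\chi(\mathcal G)=\frac{2\delta_{\max}}{\sigma_2},\qquad\Gamma=f(x^\star)-\frac1N\sum_i\min f_i .$$

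*Definition 1:* A method has **time constant** $T$ if, on every connected graph and for all losses, its models converge to some $\boldsymbol x^\infty$ with
$$\limsup_{k\to\infty}\|\boldsymbol x^k-\boldsymbol x^\infty\|^{1/k}\le e^{-1/T}.$$
It has **floor** $\varepsilon$ at $\chi$ if $f(\bar x^\infty)-f(x^\star)\le\varepsilon\Gamma$ whenever $\chi(\mathcal G)\le\chi$.

The gap of the average model is the metric reported in [1].

For a matrix-valued function $\mathsf K(\nu)$ of a scalar and a symmetric matrix $H$ with spectral projections $\Pi_\nu$, write $\mathsf K(H)=\sum_\nu\mathsf K(\nu)\otimes\Pi_\nu$.

*Definition 2:* A method is **stationary of width** $p$ if, on quadratic losses $f_i(x)=\frac12(x-z_i)^TH_i(x-z_i)$, it has the form
$$u_i^0=\mathsf S(H_i)z_i,\qquad u_i^{k+1}=\mathsf K(H_i)u_i^k+\mathsf B(H_i)\sum_{j\in\mathcal N_i}\mathsf C(H_j)u_j^k,\qquad x_i^k=\mathsf O(H_i)u_i^k. \tag{1}$$
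The state $u_i^k$ consists of any finite number of vectors in $\mathbb R^n$. The broadcast $\mathsf C(H_i)u_i^k$ consists of $p$ such vectors. The five real matrix functions are arbitrary. They may depend on the device's degree, on $\delta_{\max}$, and on $\mu,L,\chi,T,p$, but not otherwise on the graph.

This class allows gradient, Newton and proximal steps and any finite memory. With zero initial models and mixing matrices of the form $I-\beta L_-$, it contains DGD, its momentum versions and gradient tracking. It also contains DIN.

Throughout, we put
$$s=T/\sqrt{\kappa\chi}.$$

## III. PROPOSED ALGORITHM

With derivatives evaluated at the local models and a common regularizer $\alpha$, DIN reads
$$\begin{aligned}
(\nabla^2F(\boldsymbol x^k)+\alpha I+2\rho D)\boldsymbol d^k&=\nabla F(\boldsymbol x^k)-\boldsymbol\lambda^{k-1}+\rho L_+\boldsymbol d^{k-1},\\
\boldsymbol\lambda^k=\boldsymbol\lambda^{k-1}+\rho L_-\boldsymbol d^k,&\qquad\boldsymbol x^{k+1}=\boldsymbol x^k-\boldsymbol d^k.
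\end{aligned}\tag{2}$$
The last two updates accumulate the same directions. Hence
$$\boldsymbol c=\boldsymbol\lambda^{k-1}+\rho L_-\boldsymbol x^k \tag{3}$$
does not depend on $k$. The *usual initialization*, a common model and zero duals, gives $\boldsymbol c=0$.

Eliminating the dual variable shows that DIN is the case $\boldsymbol c^k\equiv\boldsymbol c$ of
$$(\alpha I+2\rho D)\boldsymbol d^k=\boldsymbol g^k+\rho L_-\boldsymbol x^k+\rho L_+\boldsymbol d^{k-1}-\boldsymbol c^k,\qquad\boldsymbol x^{k+1}=\boldsymbol x^k-\boldsymbol d^k, \tag{4}$$
with the *Newton step* $\boldsymbol g^k=\nabla F(\boldsymbol x^k)-\nabla^2F(\boldsymbol x^k)\boldsymbol d^k$. We also consider the *proximal step* $\boldsymbol g^k=\nabla F(\boldsymbol x^k-\boldsymbol d^k)$, for which each device solves a local strongly convex problem. The two steps coincide on quadratic losses.

Recursion (4) is a momentum method for
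$$\Phi_{\boldsymbol c}(\boldsymbol x)=F(\boldsymbol x)+\frac\rho2\|A\boldsymbol x\|^2-\langle\boldsymbol c,\boldsymbol x\rangle ,$$
whose minimizer we denote by $\boldsymbol x[\boldsymbol c]$. Thus $\boldsymbol c$ is the multiplier of the consensus constraint, and DIN never updates it.

We run $p$ copies of (4) simultaneously and let earlier copies supply the multipliers of later ones. For fixed weights $h_{lj}$, stage $l$ uses
$$\boldsymbol c_l^k=-\rho L_-\sum_{j<l}h_{lj}\boldsymbol x_j^k. \tag{5}$$
For a target $T\ge2$, we choose
$$\alpha=\frac{\mu T}8,\qquad\rho=\frac{\mu T^2}{512\,\delta_{\max}}. \tag{6}$$

> **Algorithm 1** Cascaded DIN
>
> 1. **Input:** $T$, $p$ and the weights $h_{lj}$.
> 2. **Initialization:** $\boldsymbol x_l^{-1}=\boldsymbol x_l^0=0$ for all $l$.
> 3. **for** $k=0,1,\dots$, each device $i$ in parallel:
>    - broadcasts $x_{1,i}^k,\dots,x_{p,i}^k$;
>    - forms $(L_\pm\boldsymbol x_l^k)_i=\delta_ix_{l,i}^k\pm\sum_{j\in\mathcal N_i}x_{l,j}^k$ for all $l$;
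>    - updates each stage by (4) and (5), using $L_+\boldsymbol d_l^{k-1}=L_+\boldsymbol x_l^{k-1}-L_+\boldsymbol x_l^k$.
> 4. **Output:** the models of the last stage.

Algorithm 1 is stationary of width $p$. With $p=1$ and Newton steps, it produces the models of DIN started from zero.

## IV. CONVERGENCE ANALYSIS

### A. UPPER BOUNDS

Let $\tau=4/T$, $M=\rho L_+$ and $W=\alpha I-\tau M$. For a fixed $\boldsymbol c$, put $\boldsymbol e^k=\boldsymbol x^k-\boldsymbol x[\boldsymbol c]$ and
$$V^k=\Phi_{\boldsymbol c}(\boldsymbol x^k)-\min\Phi_{\boldsymbol c}+\frac12\|\tau\boldsymbol e^k-\boldsymbol d^{k-1}\|_M^2+\frac\tau2\|\boldsymbol e^k\|_W^2 .$$
This adapts a standard energy for the heavy-ball equation [18] to the possibly singular mass matrix $M$.

*Lemma 1:* Assume (6) with $T\ge2$. If Newton steps are used, assume also that $T\ge16\kappa$ or that the losses are quadratic. Then $V^k\ge\frac\mu2\|\boldsymbol e^k\|^2$, and (4) satisfies
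$$(1+\tau)V^{k+1}\le V^k+\frac9\alpha\|\boldsymbol c^k-\boldsymbol c\|^2 .$$

*Proof:* See Appendix A. ■

To bound the floor, define the dual gap
$$\psi(\omega)=F(\boldsymbol x^\star)-\min_{\boldsymbol x}\{F(\boldsymbol x)+\langle\omega,A\boldsymbol x\rangle\}.$$
It satisfies $\psi\ge0$ and $\psi(0)=N\Gamma$. Put $q=\rho\sigma_2/L$. Under (6), $q\ge(s/16)^2$ whenever $\chi(\mathcal G)\le\chi$.

*Lemma 2:* Let $\boldsymbol x=\boldsymbol x[-A^T\omega]$ and $\omega^+=\omega+\rho A\boldsymbol x$. Then
$$N\big(f(\bar x)-f(x^\star)\big)+\psi(\omega^+)\le\frac\rho{2q}\|A\boldsymbol x\|^2\le\frac{\psi(\omega)}{q^2}. \tag{7}$$

*Proof:* See Appendix B. ■

*Theorem 1 (DIN):*

1. For any $\rho>0$, $\alpha\ge0$ and initialization, the only possible limit of the models is $\boldsymbol x[\boldsymbol c]$, with $\boldsymbol c$ given by (3). Under the usual initialization, this point equals $\boldsymbol x^\star$ if and only if $\Gamma=0$.
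2. Under the usual initialization and (6) with $T\ge16\kappa$, DIN has time constant $T$ and floor $(16/s)^4$. On quadratic losses, this holds for all $T\ge2$.

*Theorem 2 (Cascade):* Let $T\ge2$ and use proximal steps, or let $T\ge16\kappa$ and use Newton steps. For any weights, Algorithm 1 has time constant $T$, and its limit does not depend on the initial state.

1. With all $h_{lj}=1$, it has floor $(16/s)^{4p}$.
2. If $ps\ge64$, suitable weights with at most $p$ stages give floor $(1+s/750)^{-4p}$.

*Proof:* Both theorems are proved in Appendix C. ■

At $\boldsymbol x[0]$ the local gradients sum to zero. The exact Newton direction therefore vanishes there together with its estimate. This is why an analysis of directions alone does not reveal the floor.

### B. LOWER BOUND

We use the following *test instances* in $\mathbb R^3$. Let $\mathcal G$ be $\Delta$-regular and fix a unit vector $e$. Suppose that unit vectors $\phi_i\perp e$ satisfy $L_-\boldsymbol\phi=2\Delta\sigma\boldsymbol\phi$ with $0<\sigma\le1$. For $0<t<1$, set
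$$z_i=\sqrt{1-t}\,\phi_i-\sqrt t\,e,\qquad H_i=\mu I+(L-\mu)z_iz_i^T. \tag{8}$$
We label the instance by the point $(a,b)=(\sigma t,\sigma(1-t))$ of the triangle $\Sigma=\{a,b\ge0,\ a+b\le1\}$. Two families of graphs are needed.

- **Thick rings.** For even $\Delta$, arrange $m\ge3$ groups of $\Delta/2$ devices in a cycle, and join consecutive groups completely. Let $\phi_i$ rotate by $2\pi j/m$ from one group to the next, where $0<j<m$. Then $\sigma=\sin^2(\pi j/m)$. For each fixed $\Delta$, the resulting labels are dense in $\Sigma$.
- **Two cliques.** For $1\le j\le\Delta/3$, join two cliques of size $\Delta-j+1$ by a $j$-regular bipartite graph. Let $\phi_i$ take opposite values on the two cliques. Then $\sigma=j/\Delta$. On vectors summing to zero over each clique, $L_-\succeq(\Delta-j+1)I\succeq2jI$. Hence $\chi(\mathcal G)=1/\sigma$.

*Lemma 3:* Let $\kappa\ge2$, and let a stationary method of width $p$ have time constant $T$ and a finite floor at some $\chi\ge2$. For each even $\Delta$, there are real polynomials $P,Q$ in $(a,b)$, with $\deg P\le p-1$, $\deg Q\le p$ and $Q(0,0)=1$, that have the following two properties.

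1. On every $\Delta$-regular test instance,
$$\frac{f(\bar x^\infty)-f(x^\star)}\Gamma=\frac{(\kappa-1)^2}\kappa\,t(1-t)R(a,b)^2,\qquad R=1-(\kappa a+b)\frac PQ. \tag{9}$$
2. For all $v_0,v_1\in\Sigma$ and $\zeta\in\mathbb C$,
$$Q\big(v_0+\zeta(v_1-v_0)\big)\ne0\quad\text{if }|\zeta|+|1-\zeta|<\cosh(1/T). \tag{10}$$

*Proof:* See Appendix D. ■

The width therefore limits the number of poles of the steady state, and the rate limits their location. A low floor requires $R$ to be small on part of $\Sigma$, although $R=1$ on the nearby line $\kappa a+b=0$. Quantifying this conflict gives the main result.

*Theorem 3 (Lower bound):* Let $\kappa\ge2$, $\chi\ge9$, $T\ge2$ and $p\ge1$. If a stationary method of width $p$ has time constant $T$ and floor $\varepsilon$ at $\chi$, then
$$\varepsilon\ge\frac1{64}(1+120s)^{-4p}.$$
It suffices that the method has these two properties for quadratic losses in $\mathbb R^3$ on regular graphs.

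*Proof:* See Appendix E. ■

*Corollary 1:* Let $\kappa\ge2$, $\chi\ge9$, $p\ge1$ and $0<\varepsilon\le2^{-12}$. Let $T^\star$ be the infimum of the time constants $T\ge2$ of stationary methods with width $p$ and floor $\varepsilon$ at $\chi$. With $T_0=\sqrt{\kappa\chi}(\varepsilon^{-1/(4p)}-1)$,
$$\max\{2,T_0/480\}\le T^\star\le\max\{2,750\,T_0\}.$$

*Proof:* For $T=\max\{2,750T_0\}$ we have $ps\ge\frac{750}4\ln(1/\varepsilon)\ge64$, so Theorem 2 gives the upper bound.

For the lower bound, put $X=(64\varepsilon)^{-1/(4p)}$ and $Y=64^{1/(4p)}\le\min\{X,3\}$. Theorem 3 gives $X-1\le120s$. Hence
$$\varepsilon^{-1/(4p)}-1=Y(X-1)+(Y-1)\le4(X-1)\le480s.\qquad■$$

By Theorem 1, DIN has floor $\varepsilon$ with $T=16\sqrt{\kappa\chi}\,\varepsilon^{-1/4}$ if the losses are quadratic or $\varepsilon\le(\chi/\kappa)^2$. In the range of Corollary 1, this is within a universal factor of $T^\star$ for $p=1$.

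## V. ANALYTICAL EVALUATION

The comparisons in this section are calculations, not simulations.

### A. SETUP

Take a two-clique instance with $\chi(\mathcal G)=\chi$ an integer, $\kappa\ge2$, and $t=1/(\kappa+1)$. The iterates lie in the plane described in Appendix D. In that plane the Hessian is $H=\operatorname{diag}(\mu,L)$ and $L_-=\sigma_2vv^T$, where $v=(\sqrt t,\sqrt{1-t})$.

With unit weights, the limit of stage $l$ is $\boldsymbol x^\star+(1+\rho\sigma_2v^TH^{-1}v)^{-l}(\boldsymbol z-\boldsymbol x^\star)$. The point $\boldsymbol z$ has the gap (9) with $R=1$. Therefore
$$\frac{f(\bar x^\infty)-f(x^\star)}\Gamma=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big(1+\frac{2\kappa q}{\kappa+1}\Big)^{-2p}. \tag{11}$$
In particular, averaging the models does not remove the floor of DIN for any finite $\rho$.

### B. PERFORMANCE COMPARISON

DGD with mixing matrix $I-L_-/(2\delta_{\max})$ and step $\vartheta$ has the limit $\boldsymbol x[0]$ for $\rho=1/(2\delta_{\max}\vartheta)$. On identical losses of curvature $\mu$, it contracts by $|1-\vartheta\mu|$. Time constant $T$ thus requires $\vartheta\mu\ge1/(T+1)$, which means $q\le(T+1)/(\kappa\chi)$. By (11), floor $\varepsilon$ requires
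$$T+1\ge\frac{\kappa\chi}2\Big(\frac1{3\sqrt\varepsilon}-1\Big).$$
For $\kappa=\chi=100$ and $\varepsilon=10^{-8}$, DGD needs $T>1.6\times10^7$. For DIN, $T=1.6\times10^5$ suffices. For two stages, $T=1.6\times10^4$ suffices.

### C. COMMUNICATION COST

A device broadcasts $pT$ vectors per time constant. In the range of Corollary 1, the least possible value is of order $\sqrt{\kappa\chi}\,\varepsilon^{-1/4}$ for $p=1$. Its minimum over all widths is of order $\sqrt{\kappa\chi}\log(1/\varepsilon)$, and $p=\lceil\ln(1/\varepsilon)\rceil$ attains that order. By this measure, one vector per round is far from the most economical choice at high accuracy.

## VI. CONCLUSION

DIN solves a penalized problem rather than (P1). For small floors, its trade-off between floor and graph-independent rate is nevertheless order-optimal among stationary one-vector methods. For $T$ large compared with $\sqrt{\kappa\chi}$, each further vector multiplies the best floor by a factor of order $(\kappa\chi)^2/T^4$. Neither local Hessians nor memory can replace that vector.

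Three limitations remain. The constants are not sharp. The time constant is asymptotic, and the cascade has a transient whose bound grows with $p$. Finally, the lower bound uses graphs of unbounded size and degree, and it does not cover nonlinear, time-varying or link-specific update rules.

## APPENDICES

### A. PROOF OF LEMMA 1

By (6), $0\preceq\tau M\preceq\frac\alpha8I$ and $\mu=2\alpha\tau$. Thus $\frac78\alpha I\preceq W\preceq\alpha I$, and strong convexity gives $V^k\ge\frac\mu2\|\boldsymbol e^k\|^2$.

Write $\boldsymbol g^k=\nabla F(\boldsymbol x^{k+1})+E\boldsymbol d^k$. For proximal steps or quadratic losses, $E=0$. Otherwise $E$ is the difference between an averaged Hessian and $\nabla^2F(\boldsymbol x^k)$, so $\|E\|\le L-\mu\le\alpha/2$.

Put $v=-\boldsymbol d^k$, $\boldsymbol e=\boldsymbol e^{k+1}$, $y^k=\tau\boldsymbol e^k-\boldsymbol d^{k-1}$, $\xi=\boldsymbol c^k-\boldsymbol c$ and $\varphi^k=\Phi_{\boldsymbol c}(\boldsymbol x^k)-\min\Phi_{\boldsymbol c}$. Since $2D=L_++L_-$, recursion (4) becomes
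$$M(y^{k+1}-y^k)=-Wv+Ev-\nabla\Phi_{\boldsymbol c}(\boldsymbol x^{k+1})+\xi .$$
Take the inner product with $y^{k+1}=v+\tau\boldsymbol e$ and use the convexity inequalities
$$\begin{aligned}
\langle M(y^{k+1}-y^k),y^{k+1}\rangle&\ge\tfrac12\|y^{k+1}\|_M^2-\tfrac12\|y^k\|_M^2,\\
\langle Wv,\boldsymbol e\rangle&\ge\tfrac12\|\boldsymbol e\|_W^2-\tfrac12\|\boldsymbol e^k\|_W^2,\\
\langle\nabla\Phi_{\boldsymbol c}(\boldsymbol x^{k+1}),v\rangle&\ge\varphi^{k+1}-\varphi^k,\\
\langle\nabla\Phi_{\boldsymbol c}(\boldsymbol x^{k+1}),\boldsymbol e\rangle&\ge\varphi^{k+1}+\tfrac\mu2\|\boldsymbol e\|^2 .
\end{aligned}$$
With $X=\|v\|$ and $Y=\tau\|\boldsymbol e\|$, we obtain
$$V^{k+1}-V^k\le-\tfrac78\alpha X^2+\tfrac\alpha2X(X+Y)-\tau\varphi^{k+1}-\alpha Y^2+\|\xi\|(X+Y).$$
Also, $\tau V^{k+1}\le\tau\varphi^{k+1}+\frac\alpha8(X^2+Y^2)+\frac\alpha2Y^2$. Adding the two bounds gives
$$(1+\tau)V^{k+1}-V^k\le-\alpha\big[\tfrac14(X-Y)^2+\tfrac18Y^2\big]+\|\xi\|(X+Y).$$
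By Cauchy–Schwarz, the bracket is at least $(X+Y)^2/36$. Maximizing over $X+Y$ bounds the right side by $9\|\xi\|^2/\alpha$. ■

### B. PROOF OF LEMMA 2

Optimality of $\boldsymbol x$ gives $\nabla F(\boldsymbol x)=-A^T\omega^+$. Hence
$$\psi(\omega^+)=F(\boldsymbol x^\star)-F(\boldsymbol x)-\langle\omega^+,A\boldsymbol x\rangle,\qquad\nabla\psi(\omega^+)=-A\boldsymbol x .$$
Smoothness and $\sum_i\|x_i-\bar x\|^2\le\|A\boldsymbol x\|^2/\sigma_2$ give
$$Nf(\bar x)\le F(\boldsymbol x)+\langle\omega^+,A\boldsymbol x\rangle+\frac L{2\sigma_2}\|A\boldsymbol x\|^2 .$$
This is the first inequality in (7).

Next, $\psi(\omega)=F(\boldsymbol x^\star)+F^*(-A^T\omega)$ is $(\sigma_2/L)$-strongly convex along the range of $A$. Therefore
$$\psi(\omega)\ge\psi(\omega^+)+\rho\|A\boldsymbol x\|^2+\frac{\rho q}2\|A\boldsymbol x\|^2\ge\frac{\rho q}2\|A\boldsymbol x\|^2,$$
which is the second inequality. ■

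### C. PROOF OF THEOREMS 1 AND 2

*The limit of DIN.* If the models converge, then $\boldsymbol d^k\to0$, and (4) gives $\nabla\Phi_{\boldsymbol c}(\boldsymbol x^\infty)=0$. Since $L_-\boldsymbol x^\star=0$, we have $\boldsymbol x[0]=\boldsymbol x^\star$ exactly when every $\nabla f_i(x^\star)$ vanishes, that is, when $\Gamma=0$.

*Rate.* For $T\ge2$ we have $1+\tau\ge e^{2/T}$. Lemma 1 with $\boldsymbol c^k\equiv0$ gives the rate of DIN.

For the cascade, define recursively $\boldsymbol c_l=-\rho L_-\sum_{j<l}h_{lj}\boldsymbol x_j^\infty$ and $\boldsymbol x_l^\infty=\boldsymbol x[\boldsymbol c_l]$. Let $V_l^k$ be the corresponding energies, and put $U_l^k=(1+\tau)^kV_l^k$. Since $\|\rho L_-\|\le\mu T^2/256$, Lemma 1 gives
$$U_l^{k+1}\le U_l^k+C\sum_{j<l}U_j^k .$$
Induction on $l$ yields
$$\tfrac\mu2\|\boldsymbol x_l^k-\boldsymbol x_l^\infty\|^2\le V_l^k\le C'(1+k)^{l-1}e^{-2k/T}\sum_{j\le l}V_j^0 .$$
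Here $C$ and $C'$ depend only on $T$, $p$ and the weights. From an arbitrary stored state, (4) holds after one round, so the same conclusion follows.

*Floor with unit weights.* We have $\boldsymbol x_l^\infty=\boldsymbol x[-A^T\omega_l]$, where
$$\omega_l=\rho\sum_{j<l}h_{lj}A\boldsymbol x_j^\infty . \tag{12}$$
Unit weights give $\omega_1=0$ and $\omega_{l+1}=\omega_l^+$. Applying (7) $p$ times gives floor $(16/s)^{4p}$. The case $p=1$ completes Theorem 1. If $s\ge32$, then $s/16\ge1+s/750$, which also proves part 2 of Theorem 2.

*Floor for $s<32$.* Consider the Moreau envelope $\Psi(\omega)=\min_{\omega'}\{\psi(\omega')+\|\omega'-\omega\|^2/(2\rho)\}$. It is convex, has a $(1/\rho)$-Lipschitz gradient, and satisfies $0\le\Psi\le\psi$. It vanishes at any $\omega$ with $A^T\omega=-\nabla F(\boldsymbol x^\star)$, and such $\omega$ exist. By Appendix B, the inner minimizer is $\omega^+$, so $\nabla\Psi(\omega)=-A\boldsymbol x[-A^T\omega]$.

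We use the guarantee for the method OGM-G of Kim and Fessler [19]. For every $m\ge2$, there are numbers $g_{lj}$, depending only on $m$, with the following property. For every convex $\Psi$ that has a $(1/\rho)$-Lipschitz gradient and a minimizer, the points $\omega_l=\omega_1-\rho\sum_{j<l}g_{lj}\nabla\Psi(\omega_j)$ satisfy
$$\|\nabla\Psi(\omega_m)\|^2\le\frac{4(\Psi(\omega_1)-\min\Psi)}{\rho m^2}.$$

Take $m=\lceil32/s\rceil\le64/s\le p$, so that $qm^2\ge4$. By the first inequality in (7), a block of $m$ such stages satisfies
$$N\big(f(\bar x_m^\infty)-f(x^\star)\big)+\psi(\omega_m^+)\le\frac2{qm^2}\psi(\omega_1)\le\frac12\psi(\omega_1).$$
Start the first block at $0$ and each later block at the preceding $\omega_m^+$. All multipliers then have the form (12), with weights that do not depend on the graph. There is room for $\lfloor p/m\rfloor\ge ps/128$ blocks. The floor is therefore at most
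$$2^{-ps/128}\le e^{-4ps/750}\le(1+s/750)^{-4p}.\qquad■$$

### D. PROOF OF LEMMA 3

*Step 1: reduction to a plane.* Put $y_{L,i}=z_i$ and $y_{\mu,i}=\sqrt t\,\phi_i+\sqrt{1-t}\,e$. Let $\ell_\mu=\sqrt a$ and $\ell_L=\sqrt b$. For $\nu\in\{\mu,L\}$,
$$H_iy_{\nu,i}=\nu y_{\nu,i},\qquad L_-\boldsymbol y_\nu=2\Delta\,\ell_\nu(\ell_\mu\boldsymbol y_\mu+\ell_L\boldsymbol y_L).$$
The adjacency matrix is $\Delta I-L_-$. Hence the state in (1) is $u_i^k=\sum_\nu u_\nu^k\otimes y_{\nu,i}$, where $u_\mu^0=0$, $u_L^0=\mathsf S(L)$, and
$$u_\nu^{k+1}=K_\nu u_\nu^k-\ell_\nu B_\nu\pi^k,\qquad\pi^k=\sum_\nu\ell_\nu\mathsf C(\nu)u_\nu^k\in\mathbb R^p .$$
Here $K_\nu=\mathsf K(\nu)+\Delta\mathsf B(\nu)\mathsf C(\nu)$ and $B_\nu=2\Delta\mathsf B(\nu)$.

Let a hat denote the generating function in $w$. With $J_\nu=(I-wK_\nu)^{-1}$, define
$$G_\nu=\mathsf C(\nu)J_\nu B_\nu,\quad r_\nu=\mathsf O(\nu)J_\nu B_\nu,\quad g=\mathsf C(L)J_L\mathsf S(L),\quad o=\mathsf O(L)J_L\mathsf S(L).$$
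These are rational in $w$, regular at $0$, and independent of $(a,b)$. Solving the recursion gives $\hat\pi=\sqrt b\,(I+waG_\mu+wbG_L)^{-1}g$.

Since $\sum_i\phi_i=0$, the averages of $\boldsymbol y_\mu$ and $\boldsymbol y_L$ are $\sqrt{1-t}\,e$ and $-\sqrt t\,e$. Thus $\bar x^k=\xi^ke$ for scalars $\xi^k$. Using $\sqrt{(1-t)a}=\sqrt{tb}$, we find
$$(1-w)\hat\xi=-\sqrt t\,\big[(1-w)o+b\,\Omega\big],\qquad\Omega=w(1-w)(r_\mu-r_L)(I+waG_\mu+wbG_L)^{-1}g .$$

The function $o$ generates the output for the identical losses $\frac L2\|x-e\|^2$ on the complete graph of degree $\Delta$. There $\Gamma=0$ and $\chi(\mathcal G)<2$, so the output tends to $e$. By the rate assumption, $(1-w)o$ and $(1-w)\hat\xi$ are holomorphic in the disc $\mathbb D=\{|w|<\exp(1/T)\}$, and their values at $w=1$ are $1$ and $\xi^\infty$. On every test instance, $\Omega$ is therefore holomorphic in $\mathbb D$, and
$$\xi^\infty=-\sqrt t\,\big(1+b\,\Omega(1)\big). \tag{13}$$

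*Step 2: the denominator on $\Sigma$.* By Cramer's rule, $\Omega=\mathcal P/\mathcal Q$ for real polynomials in $(w,wa,wb)$. Their total degrees in the last two arguments are at most $p-1$ and $p$, and $\mathcal Q=1$ at $w=0$. Cancel all common factors in this polynomial ring, which preserves these properties.

The rings $\mathbb R[w,wa,wb]$ and $\mathbb R[w,a,b]$ coincide once $w$ is inverted, and $w$ does not divide $\mathcal Q$. So $\mathcal P$ and $\mathcal Q$ are also coprime in $\mathbb R[w,a,b]$. Some polynomial combination of them is then a nonzero polynomial $Z(a,b)$.

At a thick-ring label with $Z\ne0$, the two polynomials have no common root in $w$. Since $\Omega$ is holomorphic in $\mathbb D$, the polynomial $\mathcal Q$ has no root there. Such labels are dense in $\Sigma$. Hurwitz's theorem and $\mathcal Q|_{w=0}=1$ now show that $\mathcal Q\ne0$ on all of $\mathbb D\times\Sigma$.

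*Step 3: the denominator off $\Sigma$.* This is the argument of Bernstein's inverse approximation theorem [20]. Expand $1/\mathcal Q=\sum_kq_k(a,b)w^k$. Each $q_k$ is a polynomial of degree at most $k$. For every $\theta<1/T$, Cauchy's estimate and compactness give $|q_k|\le C_\theta\exp(-\theta k)$ on $\Sigma$.

Bernstein's lemma states that a polynomial of degree at most $k$, bounded by $1$ on $[0,1]$, is bounded by $\exp(\theta'k)$ where $|\zeta|+|1-\zeta|\le\cosh\theta'$. Apply it to $q_k$ along the segment from $v_0$ to $v_1$, with $\theta'<\theta<1/T$. The series then converges absolutely at $w=1$ throughout the region in (10). Its product with $\mathcal Q$ equals $1$, so $\mathcal Q|_{w=1}$ has no zero there. Viewing $\mathcal P,\mathcal Q$ as functions of $(w,a,b)$, define
$$Q=\frac{\mathcal Q(1,a,b)}{\mathcal Q(1,0,0)},\qquad P=\frac{\mathcal P(1,a,b)}{(\kappa-1)\mathcal Q(1,0,0)} .$$
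This proves (10), and $\Omega(1)=(\kappa-1)P/Q$.

*Step 4: the gap.* Let $\bar\nu=\mu(1-t)+Lt$. Direct calculation gives
$$\nabla f(\xi e)=(\bar\nu\xi+L\sqrt t)e,\qquad f(\xi e)=\tfrac12\bar\nu\xi^2+L\sqrt t\,\xi+\tfrac L2 .$$
Hence $x^\star=\xi^\star e$, with
$$\xi^\star=-\sqrt t\Big(1+\frac{(\kappa-1)b}{\kappa a+b}\Big),\qquad\Gamma=\frac{L\mu(1-t)}{2\bar\nu}.$$
The gap equals $\frac{\bar\nu}2(\xi^\infty-\xi^\star)^2$. Substituting (13) and $b/(\kappa a+b)=\mu(1-t)/\bar\nu$ gives (9). ■

### E. PROOF OF THEOREM 3

Put $\gamma=1/\chi$ and $\eta=1/(4T^2)$. The region in (10) contains both $[0,1]$ and the disc $|\zeta|<\eta$.

*Step 1: passing to a continuum of graphs.* Take the polynomials of Lemma 3 for $\Delta=m!$ and let $m\to\infty$. Every rational $\sigma\in[\gamma,1/3]$ is eventually realized by a two-clique graph with $\chi(\mathcal G)\le\chi$. Since $(\kappa-1)^2/\kappa\ge\kappa/4$, identity (9) gives $\kappa t(1-t)R^2\le4\varepsilon$ there.

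Factoring $Q$ along rays from the origin and using (10) gives $|Q|\le(1+1/\eta)^p$ on $\Sigma$, uniformly in $\Delta$. Hence $P=Q(1-R)/(\kappa a+b)$ is uniformly bounded on the segments given by $p$ fixed rational values of $\sigma$ in $[\gamma,1/3]$ and $t\in[\frac14,\frac12]$. A polynomial of degree below $p$ that vanishes on these segments is zero. So the coefficients of both $P$ and $Q$ are bounded.

Pass to a convergent subsequence. The limit $Q$ satisfies (10) by Hurwitz's theorem, applied first to segments from the origin and then to all segments. By continuity, the limit pair satisfies
$$\kappa t(1-t)R(a,b)^2\le4\varepsilon\qquad\text{for }a,b\ge0,\quad\gamma\le a+b\le\tfrac13,\quad t=\frac a{a+b}. \tag{14}$$

*Step 2: the case $s\ge1/12$.* Use the coordinates $(a',b)$ with $a'=\kappa a$. Let $\beta=\kappa\eta/36=\gamma/(144s^2)\le\gamma$, and consider the squares
$$S_0=[0,\beta]^2,\qquad S_1=[\gamma,2\gamma]^2 .$$
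Write $\|\cdot\|_S$ for the maximum modulus on $S$. We use Chebyshev's growth bound [20]: a polynomial of degree at most $p$, bounded by $1$ on $[-1,1]$, is bounded by $(2\Lambda)^p$ on $[-\Lambda,\Lambda]$ for $\Lambda\ge1$. Restricting to lines through the center gives the same bound when a square is dilated by $\Lambda$.

On $S_1$ we have $\gamma\le a+b\le3\gamma\le\frac13$ and
$$\kappa t(1-t)\ge\frac{a'b}{(a'/2+b)^2}\ge\frac14 .$$
By (14), the polynomial $U=Q-(a'+b)P$, of degree at most $p$, satisfies $\|U\|_{S_1}\le4\sqrt\varepsilon\,\|Q\|_{S_1}$.

For $0\le b\le\beta$, the point $(-b,b)$ lies in the fivefold dilation of $S_1$, and $U=Q$ at that point. Thus
$$|Q(-b,b)|\le4\sqrt\varepsilon\,10^p\|Q\|_{S_1}.$$

For the same $b$, apply (10) to the segment $0\le a\le1-b$. Every root $\zeta$ of $a'\mapsto Q(a',b)$ satisfies $|\zeta|\ge\kappa\eta(1-b)\ge32\beta$. For $0\le a'\le\beta$, each linear factor therefore obeys $|\zeta-a'|/|\zeta+b|\le33/31<1.1$. It follows that
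$$\|Q\|_{S_0}\le4\sqrt\varepsilon\,11^p\|Q\|_{S_1}.$$

Finally, $S_1$ lies in the dilation of $S_0$ by $4\gamma/\beta=576s^2$, so $\|Q\|_{S_1}\le(1152s^2)^p\|Q\|_{S_0}$. Since $Q\not\equiv0$, the last two bounds give $1\le4\sqrt\varepsilon\,(12672s^2)^p$. Hence
$$\varepsilon\ge\tfrac1{16}(120s)^{-4p}.$$

*Step 3: the case $s<1/12$.* Restrict $R$ to the segment $a=\zeta/6$, $b=\gamma(1-\zeta)+\zeta/6$, for $0\le\zeta\le1$. It lies in the region (14) and has $t\le\frac12$. On it,
$$\kappa a+b=B(\zeta+\zeta_0),\qquad B=\frac{\kappa+1}6-\gamma\in\Big[\frac\kappa6,\frac\kappa4\Big],\qquad\zeta_0=\frac\gamma B .$$
Thus $\zeta_0\le\frac13$ and $\zeta_0\le24s^2\eta<\eta$. By (10), $Q$ does not vanish at $\zeta=-\zeta_0$, so $R(-\zeta_0)=1$. Moreover,
$$\kappa t(1-t)\ge\frac{\kappa a}{2(\kappa a+b)}\ge\frac\zeta{3(\zeta+\zeta_0)} .$$
So (14) gives $\frac\zeta{\zeta+\zeta_0}R^2\le12\varepsilon$ on $[0,1]$.

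The map $\zeta=y^2/(y^2-1)$ sends the right half-plane conformally onto the Riemann sphere minus $[0,1]$. Let $y_0=\sqrt{\zeta_0/(1+\zeta_0)}$ be the preimage of $-\zeta_0$. The function $R$ has at most $p$ poles on the sphere, counted with multiplicity. None lies on $[0,1]$ or in $|\zeta|<\eta$. Their preimages $y_j$ satisfy $|y_j|^2\ge\eta/(1+\eta)$, and hence $y_0/|y_j|\le6s$.

We remove the poles with Blaschke factors, a classical device [21]. The rational function
$$\Theta(y)=\frac y{y+y_0}\,R(\zeta(y))\prod_j\frac{y-y_j}{y+\overline{y_j}}$$
has no pole in the closed right half-plane or at infinity. On the imaginary axis,
$$|\Theta|^2=(1+\zeta_0)\frac\zeta{\zeta+\zeta_0}R^2\le16\varepsilon .$$
The maximum principle gives
$$4\sqrt\varepsilon\ge|\Theta(y_0)|\ge\frac12\Big(\frac{1-6s}{1+6s}\Big)^p\ge\frac12(1+24s)^{-p}.$$
Thus $\varepsilon\ge\frac1{64}(1+24s)^{-2p}$. Each of the two cases implies the stated bound. ■
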